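# THE TWO-STAGE METHOD WITH BREGMAN DIVERGENCE UNDER INEXACT PROJECTION: INSTABILITY OF THE HALF-SPACE STEP AND ITS REMEDY

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The two-stage method for variational inequalities projects onto the feasible set and then onto a half-space built from the result. We ask what happens when the first projection has an error $\delta$ in objective value. The feasible set is convex and compact, and the operator is Lipschitz-continuous. If the dimension is at least two and the distance generating function is twice continuously differentiable near an interior point of the set, then suitably directed errors, however small, can keep the iterates and their averages away from the solution of a strongly monotone problem. In the Euclidean case, the best worst-case efficiency over the usual range of steps drops from $1/N$ to $1/\sqrt N$. Replacing the multiplier of the half-space by zero gives the estimate $O(1/N+\delta)$ for monotone operators, whereas the classical methods incur an error of order $\sqrt\delta$. If the distance generating function has a Lipschitz gradient, $N$ projections of fixed accuracy give $O(1/N+\sqrt{\delta/N})$. For deterministic methods that stay in the feasible set, in dimension of order $N$, the term $\delta$ is optimal up to a logarithm for a scaled entropy, and the term $\sqrt{\delta/N}$ is optimal in the Euclidean case.*

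**Keywords:** *variational inequality, two-stage method, subgradient extra-gradient method, Bregman divergence, inexact projection, stability, lower bound.*

## INTRODUCTION

Variational inequalities are a common language for saddle-point problems, games, and network equilibria [1]. For monotone Lipschitz-continuous operators, the basic methods are those of Korpelevich [2] and Popov [3]. Both project onto the feasible set twice per iteration. It was noticed in [4, 5] that one projection supplies a supporting half-space, which can take the place of the feasible set in the other. Malitsky and Semenov [6] carried this device over to the Popov method. Nomirovskii, Rublyov, and Semenov [7] extended the resulting two-stage method to Bregman divergences and obtained the $O(1/N)$ estimate of the gap function known for the mirror-prox method [8].

The half-space is introduced because projection onto the feasible set is expensive. An expensive projection, however, is usually found by an inner solver and hence only approximately. Since Rockafellar's work [9], one expects summable errors to be harmless. If the $n$th projection has error $\delta_n$ in objective value, the known estimates for proximal gradient and primal–dual methods contain the sum of the numbers $\sqrt{\delta_n}$ [10, 11]. The square root disappears under a more demanding criterion, which bounds the violation of the optimality condition of the projection [11, 12]. For the subgradient extra-gradient method, resilience to summable perturbations is established in [13], where the perturbation is added to the argument of an exact projection. A known perturbation can be included in the normal vector, and the half-space then still contains the feasible set. The error of an inner solver is unknown and cannot be included. To our knowledge, its effect on the half-space has not been studied.

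This paper shows that no positive tolerances, however fast they decrease, guarantee convergence of the methods of [4, 6, 7] (Example 1 and Theorem 1). In the Euclidean case we find the exact order of the loss for the two-stage method as the tolerances tend to zero (Theorem 2). The cause is the Lagrange multiplier of the half-space. With prescribed multipliers, the sum of $\sqrt{\delta_n}$ can be replaced by the sum of $\delta_n$ without strengthening the error criterion. We prove this for convergence of the iterates, with a pseudo-monotone operator and a smooth distance generating function (Theorem 3), and for the gap function, with a monotone operator and no such smoothness (Theorem 4). Lower bounds for deterministic methods that stay in the feasible set are given in Theorem 5.

## PROBLEM STATEMENT AND DESCRIPTION OF THE ALGORITHMS

Throughout, $E$ is a finite-dimensional real normed space, $E^*$ is its dual, and $(a,b)$ is the pairing of $a\in E^*$ with $b\in E$. The set $C\subset E$ is nonempty, convex, and compact, with diameter at most $D$. The operator $A:E\to E^*$ is Lipschitz-continuous on $C$ with constant $L>0$. The problem is to find

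$$x\in C:\quad (Ax,y-x)\ge0\quad\forall\,y\in C. \tag{1}$$

Its solution set $S$ is nonempty [1]. If $A$ is pseudo-monotone, then $(Ay,y-z)\ge0$ for all $y\in C$ and $z\in S$. For monotone $A$, we measure accuracy by the gap function at the average of the iterates $y_n$:

$$G(x)=\max_{y\in C}(Ay,x-y),\qquad z_N=\frac1N\sum_{n=1}^N y_n .$$

Let $\varphi:E\to\mathbb R\cup\{+\infty\}$ be a Legendre function, i.e., closed, convex, essentially smooth, and strictly convex on $\operatorname{int}\operatorname{dom}\varphi$. We assume that $C\subseteq\operatorname{dom}\varphi$, that $C^\circ=C\cap\operatorname{int}\operatorname{dom}\varphi$ is nonempty, and that $\varphi$ is strongly convex on $C$ with constant $\sigma>0$:

$$\varphi(y+t(z-y))\le(1-t)\varphi(y)+t\varphi(z)-\frac\sigma2t(1-t)\|z-y\|^2,\quad y,z\in C,\ t\in[0,1]. \tag{2}$$

For $w\in E^*$ put

$$B_w(z,y)=\varphi(z)-\varphi(y)-(w,z-y).$$

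The Bregman divergence is $V(z,y)=B_{\nabla\varphi(y)}(z,y)$. By (2), $V(z,y)\ge\frac\sigma2\|z-y\|^2$ for $z\in C$ and $y\in C^\circ$. The *Euclidean case* means that the norm is Euclidean and $\varphi=\frac12\|\cdot\|^2$.

Some statements use the following additional condition:

$$C=C^\circ,\ \text{ and }\ \nabla\varphi\ \text{ is Lipschitz-continuous on } C \text{ with constant }\Lambda\ge\sigma. \tag{3}$$

It implies $V(z,y)\le\frac\Lambda2\|z-y\|^2$ on $C$. We then write $\kappa=\Lambda/\sigma$.

As in [7], $P_x^K(a)$ is the minimizer of $-(a,y-x)+V(y,x)$ over $y\in K$. For $\delta\ge0$, the set of *$\delta$-projections* of $w\in E^*$ is

$$\Pi_\delta(w)=\{y\in C^\circ:\ B_w(z,y)\ge-\delta\ \ \forall\,z\in C\}. \tag{4}$$

Its points minimize $\varphi-(w,\cdot)$ over $C$ to within $\delta$. In particular, $\Pi_0(\nabla\varphi(x)+a)=\{P_x^C(a)\}$. In the Euclidean case this is the criterion of [10], called type 1 in [11].

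**Algorithm 1. The two-stage method with inexact projection.** Choose $x_1=y_0\in C^\circ$, a step $\lambda>0$, and tolerances $\delta_n\ge0$. For $n=1,2,\dots$ perform the following steps.

**Step 1.** Put $w_n=\nabla\varphi(x_n)-\lambda Ay_{n-1}$, take any $y_n\in\Pi_{\delta_n}(w_n)$, and put $\nu_n=w_n-\nabla\varphi(y_n)$.

**Step 2.** Put $x_{n+1}=P_{x_n}^{T_n}(-\lambda Ay_n)$, where $T_n=\{z\in E:(\nu_n,z-y_n)\le0\}$.

For $\delta_n=0$ this is the iteration of [7]; we omit the preliminary step and the stopping test. A *run* is any choice of sequences satisfying these relations.

The optimality condition of Step 2 is

$$\nabla\varphi(x_{n+1})=\nabla\varphi(x_n)-\lambda Ay_n-\tau_n\nu_n$$

with a multiplier $\tau_n\ge0$, which we take to be zero if $\nu_n=0$. Eliminating $x_n$ gives

$$w_1=\nabla\varphi(y_0)-\lambda Ay_0,\qquad w_{n+1}=w_n-\tau_n\nu_n-\lambda(2Ay_n-Ay_{n-1}). \tag{5}$$

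The second algorithm keeps this recursion and prescribes the multipliers.

**Algorithm 2. The method with prescribed multipliers.** Choose $y_0\in C^\circ$, $\lambda>0$, and $\delta_n\ge0$, and define $w_1$ by (5). For $n=1,2,\dots$ perform the following steps.

**Step 1.** Take any $y_n\in\Pi_{\delta_n}(w_n)$ and put $\nu_n=w_n-\nabla\varphi(y_n)$.

**Step 2.** Choose $\tau_n\in[0,1]$ and define $w_{n+1}$ by (5).

**Remark 1.** With exact projections, the extreme members of this family are known. The choice $\tau_n\equiv1$ is the Bregman form of the forward-reflected-backward method [14]. The choice $\tau_n\equiv0$ is optimistic dual averaging [15], a relative of dual extrapolation [16]. Methods lying between mirror descent and dual averaging are studied in [17]. Our concern is the behavior of this family under errors.

## THE MAIN INEQUALITY FOR INEXACT ITERATIONS

We begin with two properties of $\delta$-projections.

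**LEMMA 1.** Let $y\in\Pi_\delta(w)$, $z\in C$, and $t\in(0,1)$. Then

$$B_w(z,y)\ge\frac\sigma2(1-t)\|z-y\|^2-\frac\delta t. \tag{6}$$

If (3) holds, then also

$$(w-\nabla\varphi(y),z-y)\le\delta+D\sqrt{2\Lambda\delta}. \tag{7}$$

**Proof.** By (4) and (2),

$$-\delta\le B_w(y+t(z-y),y)\le tB_w(z,y)-\frac\sigma2t(1-t)\|z-y\|^2,$$

which gives (6).

Put $b=\Lambda D^2/2$. For $\alpha\in(0,1]$, condition (4) at the point $y+\alpha(z-y)$ yields

$$\alpha(w-\nabla\varphi(y),z-y)\le\delta+V(y+\alpha(z-y),y)\le\delta+\alpha^2b.$$

To obtain (7), take $\alpha=\sqrt{\delta/b}$ if $0<\delta\le b$, take $\alpha=1$ if $\delta>b$, and let $\alpha\to0$ if $\delta=0$. ■

Consider a run of either algorithm. Set $y_{-1}=y_0$, $w_0=\nabla\varphi(y_0)$, $\nu_0=0$, and $\tau_0=\delta_0=0$. Then the recursion in (5) also holds for $n=0$. Let $R$ be an upper bound for $V(\cdot,y_0)$ on $C$. For $n\ge0$ and $z\in C$ define

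$$d_n=\lambda(Ay_{n-1}-Ay_n),\qquad s_n=\|y_n-y_{n-1}\|,\qquad \tau_n'=\min\{\tau_n,1\},$$

$$W_n(z)=B_{w_n}(z,y_n)+(d_n,y_n-z)+\frac{\lambda L}2s_n^2,$$

$$\Delta_n(z)=\tau_n'(\nu_n,z-y_n)+(\tau_n-\tau_n')(\nu_n,z-y_{n+1}).$$

**LEMMA 2.** Let $t\in(0,1)$ and $\gamma=\frac\sigma2(1-t)-\lambda L\ge0$. Then, for all $z\in C$ and $n\ge0$,

$$W_{n+1}(z)+\lambda(Ay_{n+1},y_{n+1}-z)\le W_n(z)-\gamma s_{n+1}^2+\frac{\delta_n}t+\Delta_n(z), \tag{8}$$

$$W_n(z)\ge\frac{\lambda L}2\|z-y_n\|^2-\frac{\delta_n}t. \tag{9}$$

If $A$ is monotone on $C$, then

$$\lambda N(Az,z_N-z)\le R+\frac1t\sum_{n=1}^N\delta_n+\sum_{n=1}^{N-1}\big(\Delta_n(z)-\gamma s_n^2\big). \tag{10}$$

**Proof.** Put $v_n=w_n-\tau_n'\nu_n$. The definition of $B$ gives

$$B_{w_{n+1}}(z,y_{n+1})=B_{v_n}(z,y_n)-B_{v_n}(y_{n+1},y_n)+(w_{n+1}-v_n,y_{n+1}-z).$$

Here $B_{v_n}(z,y_n)=B_{w_n}(z,y_n)+\tau_n'(\nu_n,z-y_n)$, and by (5),

$$w_{n+1}-v_n=d_n-d_{n+1}-\lambda Ay_{n+1}-(\tau_n-\tau_n')\nu_n.$$

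Hence the left-hand side of (8) equals

$$W_n(z)+\Delta_n(z)-B_{v_n}(y_{n+1},y_n)+(d_n,y_{n+1}-y_n)+\frac{\lambda L}2(s_{n+1}^2-s_n^2).$$

Since $\|d_n\|_*\le\lambda Ls_n$, the sum of the last two terms is at most $\lambda Ls_{n+1}^2$. Furthermore,

$$B_{v_n}(\cdot,y_n)=(1-\tau_n')B_{w_n}(\cdot,y_n)+\tau_n'V(\cdot,y_n)\ge-\delta_n\quad\text{on } C.$$

Thus $y_n\in\Pi_{\delta_n}(v_n)$, and applying (6) to $B_{v_n}(y_{n+1},y_n)$ proves (8).

Inequality (9) follows from (6), the assumption $\gamma\ge0$, and the estimate

$$(d_n,y_n-z)\ge-\frac{\lambda L}2\big(s_n^2+\|z-y_n\|^2\big).$$

Finally, sum (8) over $n=0,\dots,N-1$. We have $W_0(z)\le R$, $\Delta_0(z)=0$, and $W_N(z)\ge-\delta_N/t$. Monotonicity gives $(Az,y_n-z)\le(Ay_n,y_n-z)$, and (10) follows. ■

## INSTABILITY OF ALGORITHM 1

When the exact projection is an interior point of $C$, the exact normal $\nu_n$ is zero. The computed normal then consists of error alone. The half-space $T_n$ depends on the direction of this error, however small its length is. A relative error already shows the effect.

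**Example 1.** In the Euclidean case, let $C$ be the unit ball, let $A$ be any invertible skew-symmetric linear operator, and let $\lambda L<1$. Then $S=\{0\}$. Suppose that the solver returns

$$y_n=P_C\big((1+\epsilon_n)w_n\big),$$

where $P_C$ is the metric projection and the numbers $\epsilon_n>0$ are arbitrary. This point lies within $\epsilon_n$ of the exact projection and belongs to $\Pi_{\epsilon_n^2/2}(w_n)$.

By skew-symmetry, $\|w_1\|\ge\|y_0\|$ and $(w_{n+1},y_n)=(x_{n+1},y_n)$. There are two cases.

- If $0<\|w_n\|<1$, then $\nu_n$ is a negative multiple of $y_n$. The inclusion $x_{n+1}\in T_n$ gives $(x_{n+1},y_n)\ge\|y_n\|^2$, so $\|w_{n+1}\|\ge\|y_n\|$.
- If $\|w_n\|\ge1$, then $\|y_n\|=1$ and $\nu_n$ is a nonnegative multiple of $y_n$. The point $x_{n+1}$ is the projection of $w_n+d_n$ onto $T_n$, and $(d_n,y_n)=\lambda(Ay_{n-1},y_n)\ge-\lambda L$. Hence $\|w_{n+1}\|\ge(x_{n+1},y_n)\ge1-\lambda L$.

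Since $\|y_n\|\ge\min\{1,\|w_n\|\}$, induction shows that, for every $y_0\ne0$,

$$\|y_n\|\ge\min\{\|y_0\|,\,1-\lambda L\}\quad\text{for all } n.$$

The next theorem shows that the failure persists under strong monotonicity, averaging, and a change of geometry.

**THEOREM 1.** Let $\dim E\ge2$, and let $\varphi$ be twice continuously differentiable near some interior point of $C$. For any $\lambda,L>0$ there exist a strongly monotone operator $A:E\to E^*$ with Lipschitz constant $L$, a point $y_0\in C^\circ$, and a number $g>0$ with the following property. For every sequence of positive tolerances $(\delta_n)$, Algorithm 1 has a run in which $x_{n+1}=y_n$ for all $n$ and

$$\inf_n\operatorname{dist}(y_n,S)\ge g,\qquad\liminf_{N\to\infty}G(z_N)\ge g.$$

**Proof.** Place the origin at the given interior point. By (2), the form $\nabla^2\varphi(0)$ is a scalar product. Use it to identify $E$ and $E^*$ with $\mathbb C\times\mathbb R^{\dim E-2}$, and denote the corresponding Euclidean norm by $|\cdot|$. Now $\nabla^2\varphi(0)=I$.

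Let $h\in(0,1]$ and $a=h^2/2$. Choose $q\in\mathbb C$ with $|q|=1$ and $|1-q|=h$, and put $U(u,v)=(qu,(1-a)v)$. Then

$$|Uy|\le|y|,\qquad|y-Uy|\le h|y|,\qquad(y-Uy,y)=a|y|^2.$$

The mapping

$$\psi(y)=\nabla\varphi(y)-\nabla\varphi(Uy)-(y-Uy)$$

vanishes at the origin together with its derivative. Choose $r>0$ so that the ball $\{|y|\le2r\}$ lies in $\operatorname{int}C$, $\varphi$ is twice continuously differentiable near this ball, and $\psi$ has Lipschitz constant $a/4$ on it. Let $Q$ be the metric projection onto the ball and let $e$ be a unit vector. Define

$$\lambda Ay=y-Uy+\psi(Qy)+\frac a2\max\Big\{\frac r2-|y|,\,0\Big\}e. \tag{11}$$

With respect to $|\cdot|$, the mapping $\lambda A$ is strongly monotone with constant $a/4$ and has Lipschitz constant $h+3a/4\le3h/2$. These constants do not depend on $r$. We fix $h$ so small that $A$ has Lipschitz constant $L$ in the original norms, and then choose $r$.

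On the compact set $\Omega=\{r/2\le|y|\le2r\}$ we have

$$\nabla\varphi(y)-\lambda Ay=\nabla\varphi(Uy). \tag{12}$$

In particular, $Ay\ne0$ on $\Omega$. Since $\Omega\subset\operatorname{int}C$, the set $\Omega$ is at a positive distance from $S$.

Next we estimate $G$ near the origin. For $y^\circ=-se$ with $s=r/14$, formula (11) gives

$$\lambda(Ay^\circ,-y^\circ)\ge-\frac54as^2+\frac a2\Big(\frac r2-s\Big)s=\frac{h^2r^2}{224},\qquad\lambda|Ay^\circ|\le hs+\frac{ar}4\le\frac{hr}5.$$

Therefore

$$\lambda G(x)\ge\frac{h^2r^2}{224}-\frac{hr}5|x|\quad\forall\,x\in C. \tag{13}$$

Take $y_0=(r,0)$. We construct by induction a run such that

$$x_{n+1}=y_n,\qquad|y_n-U^ny_0|\le(1-2^{-n})\frac{hr}{100}. \tag{14}$$

These relations hold for $n=0$, and they imply $y_n\in\Omega$. Suppose that they hold for $n-1$. By (12), $w_n=\nabla\varphi(p)$ with $p=Uy_{n-1}\in\operatorname{int}C$, so the exact projection is $p$. Since $\delta_n>0$, the set $\Pi_{\delta_n}(w_n)$ contains a closed ball $O$ with center $p$ and positive radius at most $2^{-n}hr/100$.

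The mapping $\nabla\varphi$ is a local diffeomorphism at $p$. Hence, for small $\epsilon>0$, the continuous mapping

$$y\mapsto(\nabla\varphi)^{-1}\big(w_n-\epsilon\lambda(Ay_{n-1}-Ay)\big)$$

is defined on $O$ and takes $O$ into itself. By Brouwer's theorem it has a fixed point, which we choose as $y_n$. Then $\nu_n=\epsilon d_n$, and

$$\nabla\varphi(x_n)-\lambda Ay_n-\nabla\varphi(y_n)=\nu_n+d_n=(1+1/\epsilon)\nu_n.$$

Thus $y_n$ satisfies the optimality condition of Step 2. The minimizer is unique by strict convexity, so $x_{n+1}=y_n$. The inequality in (14) follows from $y_n\in O$ and the nonexpansiveness of $U$.

Summing the geometric progression $q^n$ and using (14), we get

$$|z_N|\le\frac{2r}{hN}+\frac{hr}{100}.$$

Now (13) yields

$$\lambda G(z_N)\ge\frac{h^2r^2}{500}-\frac{2r^2}{5N}\ge\frac{h^2r^2}{1000}\quad\text{for }N\ge\frac{400}{h^2}. \tag{15}$$

Neither this bound nor $\Omega$ depends on $(\delta_n)$. ■

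**Remark 2.** In this run $Ay_{n-1}=Ax_n$. It is therefore also a run of the subgradient extra-gradient method [4], or of its Bregman form, with an inexact first projection. The radius of $O$ can be reduced at will. Hence the theorem remains true if the error is measured by the distance to the exact projection or by $\max_{z\in C}(\nu_n,z-y_n)$.

In the Euclidean case the loss can be determined up to an absolute constant.

**THEOREM 2.** Consider the Euclidean case, and let $0<\lambda L\le\sqrt2-1$. If $A$ is monotone on $C$ and $\delta_n\le\delta$, then every run of Algorithm 1 satisfies

$$G(z_N)\le\frac{D^2}{2\lambda N}+6\lambda L^2D^2+\frac{13\delta+D\sqrt{2\delta}}\lambda. \tag{16}$$

Conversely, let $C$ be a disk of diameter $D$ in the plane. For every $N$ and all positive tolerances there exist a monotone operator with Lipschitz constant $L$ and a run such that

$$G(z_N)\ge10^{-5}\Big(\frac{D^2}{\lambda N}+\lambda L^2D^2\Big). \tag{17}$$

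**Proof.** The point $x_{n+1}$ is the projection of $y_n+\nu_n+d_n$ onto $T_n$. For $\nu_n\ne0$ this gives

$$\tau_n=\max\big\{0,\ 1+(d_n,\nu_n)/\|\nu_n\|^2\big\},$$

whence $(\tau_n-\tau_n')\|\nu_n\|\le\lambda Ls_n$. Using (7), we obtain

$$\Delta_n(z)\le\delta+D\sqrt{2\delta}+\lambda LDs_n\le\delta+D\sqrt{2\delta}+\frac{s_n^2}{24}+6\lambda^2L^2D^2.$$

For $t=1/12$ we have $\gamma\ge1/24$. Inequality (10) with $R=D^2/2$ proves (16).

For the converse, center the disk at the origin. First take a constant operator $A\equiv b$ with $\|b\|=D/(2\lambda N)$, the point $y_0=Db/(2\|b\|)$, and exact projections. Then $y_n=y_0-n\lambda b$ for $n\le N$, and

$$G(z_N)\ge\frac{\|b\|D}2=\frac{D^2}{4\lambda N}.$$

If $N<900/(\lambda L)^2$, this is at least $\lambda L^2D^2/3600$.

If $N\ge900/(\lambda L)^2$, use also the construction of Theorem 1 with $\psi=0$, $h=2\lambda L/3$, and $r=D/5$. By (15), it gives $G(z_N)\ge\lambda L^2D^2/56250$.

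In either case, one of these examples has gap at least $\max\{D^2/(4\lambda N),\ \lambda L^2D^2/56250\}$, which implies (17). ■

Thus the worst-case efficiency is discontinuous at $\delta=0$. With exact projections it is $O(LD^2/N)$ [7]. In the limit $\delta\to0+$, its minimum over the steps in Theorem 2 has exact order $LD^2/\sqrt N$.

## CONVERGENCE OF ALGORITHM 2

The run of Theorem 1 has multipliers $1+1/\epsilon$. In Algorithm 2 the multipliers do not exceed one, so under condition (3) Lemma 1 gives

$$\Delta_n(z)=\tau_n(\nu_n,z-y_n)\le\tau_n\big(\delta_n+D\sqrt{2\Lambda\delta_n}\big). \tag{18}$$

The square root of the tolerance is therefore paid only at steps with $\tau_n>0$. Such steps may be arbitrarily rare.

**THEOREM 3.** Let $A$ be pseudo-monotone on $C$, let (3) hold, and let $0<\lambda<\sigma/(2L)$. Suppose that $\tau_n=1$ for infinitely many $n$ and

$$\sum_{n=1}^\infty\delta_n<\infty,\qquad\sum_{n=1}^\infty\tau_n\sqrt{\delta_n}<\infty.$$

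Then, in every run of Algorithm 2, the sequence $(y_n)$ converges to a point of $S$.

**Proof.** Choose $t\in(0,1)$ with $\gamma>0$. For $z\in S$, pseudo-monotonicity, (8), and (18) give

$$W_{n+1}(z)\le W_n(z)-\gamma s_{n+1}^2+\varepsilon_n,$$

where $\varepsilon_n\ge0$ and $\sum_n\varepsilon_n<\infty$. The sequence $W_n(z)+\sum_{k\ge n}\varepsilon_k$ is nonincreasing, and it is bounded below by (9). Hence $W_n(z)$ converges for every $z\in S$, and $\sum_ns_n^2<\infty$. In particular, $s_n\to0$ and $d_n\to0$.

Choose a subsequence of indices along which $\tau_n=1$ and $y_n\to\bar z\in C$. Along it $y_{n+1}\to\bar z$, and

$$w_{n+1}=\nabla\varphi(y_n)+d_n-\lambda Ay_n\to\nabla\varphi(\bar z)-\lambda A\bar z.$$

Thus $\nu_{n+1}\to-\lambda A\bar z$. Passing to the limit in (7) for the point $y_{n+1}$, we get $(A\bar z,z-\bar z)\ge0$ for all $z\in C$. So $\bar z\in S$.

Along the same subsequence $w_{n+1}$ is bounded, and therefore $W_{n+1}(\bar z)\to0$. The whole sequence $W_n(\bar z)$ converges, so its limit is zero. Now (9) gives $y_n\to\bar z$. ■

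**Remark 3.** Suitable multipliers exist for every summable sequence $(\delta_n)$. Choose indices $n_1<n_2<\dots$ with $\delta_{n_j}\le4^{-j}$, put $\tau_{n_j}=1$, and put $\tau_n=0$ otherwise. For $\tau_n\equiv1$, summability of $(\delta_n)$ is not enough. Indeed, with $A=0$ on a Euclidean segment, the $n$th step may move the point by $\sqrt{2\delta_n}$ in either direction.

## EFFICIENCY ESTIMATES OF ALGORITHM 2

With zero multipliers, the estimate of the gap function does not require condition (3). In particular, it covers the entropy on the simplex.

**THEOREM 4.** Let $A$ be monotone on $C$, $0<\lambda<\sigma/(2L)$, and $\tau_n\equiv0$. Then every run of Algorithm 2 satisfies

$$G(z_N)\le\frac1{\lambda N}\Big(R+\frac\sigma{\sigma-2\lambda L}\sum_{n=1}^N\delta_n\Big). \tag{19}$$

In particular, for $\lambda=\sigma/(3L)$ and $\delta_n\le\delta$,

$$G(z_N)\le\frac{3L}\sigma\Big(\frac RN+3\delta\Big). \tag{20}$$

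If (3) holds, then (19) is valid for arbitrary $\tau_n\in[0,1]$ after adding $\sum_{n<N}\tau_n(\delta_n+D\sqrt{2\Lambda\delta_n})$ inside the parentheses.

**Proof.** Take $t=1-2\lambda L/\sigma$, so that $\gamma=0$, and maximize (10) over $z\in C$. If $\tau_n\equiv0$, then $\Delta_n\equiv0$. In the general case use (18). ■

**Remark 4.** Estimate (20) fails for the Korpelevich, Popov, and forward-reflected-backward methods with $\delta$-projections. In the Euclidean case take $C=[0,D]$ and $A\equiv\sqrt{2\delta}/\lambda$. Since $D\in\Pi_\delta(D-\sqrt{2\delta})$, each of these methods can remain forever at the point $D$, where $G=D\sqrt{2\delta}/\lambda$. With a fixed step, they need $\delta$ of order $\varepsilon^2$ to guarantee accuracy $\varepsilon$. By (20), order $\varepsilon$ suffices for Algorithm 2.

Under condition (3), any accuracy can be reached with a fixed tolerance. For this we combine several $\delta$-projections into a more accurate one, using the averaging recursion of the conditional gradient method [18].

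**LEMMA 3.** Let (3) hold. For any $w\in E^*$ and $k\in\mathbb N$, a point of $\Pi_{4\kappa\delta/k}(w)$ can be computed from $k$ arbitrary $\delta$-projections of suitably chosen vectors.

**Proof.** Let $f=\varphi-(w,\cdot)$, and let $p^*$ minimize $f$ on $C$. Given $u\in C$ and $\beta\in(0,1/\kappa]$, take

$$p\in\Pi_\delta\Big(\nabla\varphi(u)-\frac{\nabla f(u)}{\kappa\beta}\Big),\qquad u^+=u+\beta(p-u).$$

We have $V(u^+,u)\le\frac\Lambda2\beta^2\|p-u\|^2\le\kappa\beta^2V(p,u)$. Using the definition of $p$ and then the inequality $\kappa\beta\le1$, we get

$$\begin{aligned}
f(u^+)&\le f(u)+\beta\big[(\nabla f(u),p-u)+\kappa\beta V(p,u)\big]\\
&\le f(u)+\beta\big[(\nabla f(u),p^*-u)+V(p^*,u)\big]+\kappa\beta^2\delta\\
&=(1-\beta)f(u)+\beta f(p^*)+\kappa\beta^2\delta.
\end{aligned}$$

Start from $u_1\in\Pi_\delta(w)$ and pass from $u_j$ to $u_{j+1}$ with $\beta=2/m_j$, where $m_j=j+4\kappa-1$. The inequality $f(u_j)-f(p^*)\le4\kappa\delta/m_j$ holds for $j=1$. It is preserved because

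$$\Big(1-\frac2{m_j}\Big)\frac1{m_j}+\frac1{m_j^2}\le\frac1{m_j+1}.$$

Since $m_k\ge k$, the point $u_k$ is as required. ■

**COROLLARY 1.** Let $A$ be monotone on $C$, let (3) hold, and let $0<\kappa\delta\le RN$. With at most $N$ $\delta$-projections and at most $N$ values of $A$ at points of $C$, one can find $\bar x\in C$ such that

$$G(\bar x)\le\frac L\sigma\Big(\frac{6R}N+42\sqrt{\frac{\kappa R\delta}N}\Big). \tag{21}$$

**Proof.** Put $k=\lceil\sqrt{\kappa\delta N/R}\,\rceil\le N$ and $M=\lfloor N/k\rfloor\ge N/(2k)$. Perform $M$ iterations of Algorithm 2 with $\tau_n\equiv0$ and $\lambda=\sigma/(3L)$, computing each $y_n$ by Lemma 3. By (20),

$$G(z_M)\le\frac{3L}\sigma\Big(\frac{2Rk}N+\frac{12\kappa\delta}k\Big),$$

and (21) follows from the choice of $k$. ■

## LOWER BOUNDS FOR METHODS WITH INEXACT PROJECTION

When only $N$ operator values are available, the order $1/N$ cannot be improved in high dimension even with exact projections [19]. We now examine the terms containing $\delta$ in (20) and (21).

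Fix $E$, its norm, $\varphi$, and the numbers $\sigma,L,R,\delta$. Call a problem $(C,A,y_0)$ *admissible* if it satisfies the assumptions on $C$, $A$, and $\varphi$ of the problem statement, $A$ is monotone on $C$, $y_0\in C^\circ$, and $V(\cdot,y_0)\le R$ on $C$. Condition (3) is not required.

A *feasible method* is a deterministic procedure that knows the fixed data and $y_0$. It learns about the problem by requesting $\delta$-projections of arbitrary vectors and finitely many values of $A$. On every admissible problem and for all valid answers, it must evaluate $A$ only on $C$ and return a point $\bar x\in C$. The methods of Theorem 4 and Corollary 1 are of this kind.

The proof below lets the $\delta$-projection imitate linear minimization. Part (a) then uses the sparsity argument known for conditional gradient methods [18, 20]. Part (b) uses the classical game in which the larger number wins.

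**THEOREM 5.** Let $L>0$, $0<\delta\le R$, and $N\in\mathbb N$.

(a) In the Euclidean case of dimension $8(N+1)$, with $\sigma=1$, every feasible method using at most $N$ projections has an admissible problem and valid answers for which

$$G(\bar x)\ge\frac L4\sqrt{\frac{R\delta}N}.$$

(b) Let $\sigma>0$, and let $E=\mathbb R^{N+2}$ with the $\ell_1$-norm. There is a positive multiple $\varphi$ of the negative entropy such that every feasible method using at most $N$ projections has an admissible problem and valid answers for which

$$G(\bar x)\ge\frac{L\delta}{4\sigma\ln(N+3)}.$$

**Proof.** We use the following observation twice: a $\delta$-projection onto $C$ is also a $\delta$-projection onto every convex compact subset of $C$ that contains it. Below, $e_i$ are the coordinate vectors and $\mathbf 1=\sum_ie_i$.

(a) Put $m=4(N+1)$ and $\rho=\sqrt{\delta/2}$. For $1\in I\subseteq\{1,\dots,m\}$ define

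$$C_I=\operatorname{conv}\{\rho e_i:i\in I\}\times\{v\in\mathbb R^m:\|v\|\le\sqrt R\},$$

$$A(u,v)=L(v,-u),\qquad y_0=(\rho e_1,0).$$

All these problems are admissible, since $V(\cdot,y_0)\le(2\rho^2+R)/2\le R$. Let $C$ correspond to the full index set.

Answer a request $(w',w'')$ by $(\rho e_i,v)$, where $i$ maximizes $w_i'$ and $v$ is the exact projection of $w''$ onto the ball. The error is at most $\rho^2/2\le\delta$.

Let $I$ consist of $1$ and the indices returned during the run, so that $|I|\le N+1$. All the answers are also valid for $C_I$. Hence the output $\bar x=(u,v)$ lies in $C_I$, and $\|u\|\ge\rho/\sqrt{N+1}$. Testing the gap function of $C$ at $(u',v')=(\rho\mathbf 1/m,\ \sqrt R\,u/\|u\|)$ gives

$$G(\bar x)\ge L\big[(v',u)-(u',v)\big]\ge L\rho\sqrt R\Big(\frac1{\sqrt{N+1}}-\frac1{\sqrt m}\Big)=L\sqrt{\frac{R\delta}{8(N+1)}}.$$

Since $8(N+1)\le16N$, this proves (a).

(b) Put $m=N+2$ and define $\rho>0$ by $\sigma\rho^2\ln(m+1)=\delta$. Let

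$$\varphi(x)=\sigma\rho\sum_{i=1}^mx_i\ln x_i,\qquad c_i=\frac\rho2\Big(e_i+\frac{\mathbf 1}m\Big),\qquad C_I=\operatorname{conv}\{c_i:i\in I\}.$$

Take $y_0=c_1$, and let $C$ correspond to the full index set.

Points of $C$ have positive coordinates with sum $\rho$. The inequality $\sum_i\eta_i^2/x_i\ge\|\eta\|_1^2/\rho$ shows that (2) holds. For $z,y\in C$ we have $z_i/y_i\le m+1$, so $V(z,y)\le\delta\le R$. The oscillation of $\varphi$ on $C$ is at most $\sigma\rho^2\ln m\le\delta$. Therefore a vertex $c_i$ maximizing $(w,c_i)$ belongs to $\Pi_\delta(w)$. We answer every projection request with such a vertex.

For a permutation $\pi$ of $\{1,\dots,m\}$ put

$$K_{ij}=\operatorname{sign}\big(\pi(j)-\pi(i)\big),\qquad A_\pi x=LK\Big(x-\frac{\rho\mathbf 1}{2m}\Big).$$

The matrix $K$ is skew-symmetric and $|K_{ij}|\le1$. Thus $A_\pi$ is monotone and has Lipschitz constant $L$ from $\ell_1$ to $\ell_\infty$. All the problems $(C_I,A_\pi,y_0)$ with $1\in I$ are admissible.

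We define $\pi$ during the run. Set $\pi(1)=1$, and give each new index returned by the projection the least unused value of $\pi$. Let $I$ be the set of indices numbered so far. The columns of $K$ with indices in $I$ do not depend on how $\pi$ is completed. Since $A_\pi c_j=\frac{L\rho}2Ke_j$, neither do the values of $A_\pi$ on $C_I$.

Suppose that all previous answers are valid for both $(C,A_\pi,y_0)$ and $(C_I,A_\pi,y_0)$, for every completion $\pi$. By feasibility on the second problem, a new evaluation point must lie in $C_I$, where its value is already determined. A new projection answer is valid for $C$ and for the enlarged set $C_I$. The supposition therefore holds throughout the run, and the output $\bar x$ lies in the final set $C_I$.

At the end $|I|\le N+1<m$. Complete $\pi$, and let $l\notin I$ be the index with $\pi(l)=m$. Write $\bar x=\sum_{i\in I}\xi_ic_i$ as a convex combination. Then, on the set $C$,

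$$G(\bar x)\ge(A_\pi c_l,\bar x-c_l)=\frac{L\rho^2}4\sum_{i\in I}\xi_iK_{il}=\frac{L\rho^2}4=\frac{L\delta}{4\sigma\ln(N+3)}.\qquad■$$

## CONCLUSIONS

The half-space step makes the two-stage and subgradient extra-gradient methods unstable under arbitrarily small projection errors. For the Euclidean two-stage method, such errors reduce the best worst-case efficiency over the usual range of steps to order $1/\sqrt N$.

Prescribing the multiplier removes the instability and also removes the need to project onto the half-space. For monotone Lipschitz-continuous operators on convex compact sets, zero multipliers give the estimate $O(1/N+\delta)$. Under the smoothness condition (3), summable tolerances and rare unit multipliers give convergence of the iterates for pseudo-monotone operators, and a fixed tolerance gives $O(1/N+\sqrt{\delta/N})$ for monotone ones. Among feasible methods in high dimension, the term $\delta$ cannot be improved uniformly over Bregman geometries by more than a logarithmic factor, and the term $\sqrt{\delta/N}$ is optimal in the Euclidean case.

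These are worst-case results, and they do not describe random errors. They also count projections without regard to their cost. With zero multipliers the vectors $w_n$ may grow linearly in $n$, which can matter for a particular inner solver.

## REFERENCES

1. F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York (2003).
2. G. M. Korpelevich, "The extra-gradient method for finding saddle points and other problems," Ekonomika i Mat. Metody, Vol. 12, No. 4, 747–756 (1976).
3. L. D. Popov, "A modification of the Arrow–Hurwicz method for finding saddle points," Mat. Zametki, Vol. 28, No. 5, 777–784 (1980).
4. Y. Censor, A. Gibali, and S. Reich, "The subgradient extragradient method for solving variational inequalities in Hilbert space," J. Optim. Theory Appl., Vol. 148, 318–335 (2011).
5. S. I. Lyashko, V. V. Semenov, and T. A. Voitova, "Low-cost modification of Korpelevich's methods for monotone equilibrium problems," Cybern. Syst. Analysis, Vol. 47, No. 4, 631–639 (2011).
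6. Yu. V. Malitsky and V. V. Semenov, "An extragradient algorithm for monotone variational inequalities," Cybern. Syst. Analysis, Vol. 50, No. 2, 271–277 (2014).
7. D. A. Nomirovskii, B. V. Rublyov, and V. V. Semenov, "Convergence of two-stage method with Bregman divergence for solving variational inequalities," Cybern. Syst. Analysis, Vol. 55, No. 3 (2019), DOI 10.1007/s10559-019-00142-7.
8. A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," SIAM J. Optim., Vol. 15, 229–251 (2004).
9. R. T. Rockafellar, "Monotone operators and the proximal point algorithm," SIAM J. Control Optim., Vol. 14, 877–898 (1976).
10. M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," Advances in Neural Information Processing Systems, Vol. 24 (2011).
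11. J. Rasch and A. Chambolle, "Inexact first-order primal–dual algorithms," Comput. Optim. Appl., Vol. 76, 381–430 (2020), arXiv:1803.10576.
12. R. Díaz Millán, O. P. Ferreira, and J. Ugon, "Extragradient method with feasible inexact projection to variational inequality problem," arXiv:2309.00648.
13. Q.-L. Dong, A. Gibali, D. Jiang, and Y. Tang, "Bounded perturbation resilience of extragradient-type methods and their applications," J. Inequal. Appl. (2017), arXiv:1711.01937.
14. Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," SIAM J. Optim., Vol. 30, 1451–1472 (2020).
15. A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," Proc. 26th Conference on Learning Theory (2013).
16. Yu. Nesterov, "Dual extrapolation and its applications to solving variational inequalities and related problems," Math. Program., Vol. 109, 319–344 (2007).
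17. A. Juditsky, J. Kwon, and É. Moulines, "Unifying mirror descent and dual averaging," Math. Program., Vol. 199, 793–830 (2023).
18. M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," Proc. 30th International Conference on Machine Learning (2013).
19. Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," Math. Program., Vol. 185, 1–35 (2021).
20. G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550.
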